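\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\AN}{\mathrm{AN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Efficient Blind Estimation of the Linear Discriminant When the Dimension, the Separation and the Group Sizes All Vary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radoji\v{c}i\'c, Nordhausen and Virta proved central limit theorems for projection pursuit estimators of the linear discriminant of a fixed two-group normal mixture. We let the dimension $p=o(n)$, the mixing proportion, the separation and the covariance matrix all depend on the sample size $n$. We first find the range in which their theorems remain true, including the exact constant at which the estimators break down. We then construct a single blind estimator which is asymptotically normal, has strictly smaller variance, and is asymptotically minimax with the exact constant whenever consistent estimation is possible. This second result covers merging groups, vanishing proportions and diverging separation, and excludes only the last two occurring together. For merging groups, the Jarque--Bera weighting of skewness and kurtosis is shown to be the only one that is always efficient.
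\end{abstract}

\section{Introduction}

Two normal populations with means $\mu_1,\mu_2$ and a common covariance matrix $\Sigma$ are best separated by the linear discriminant $\theta=\Sigma^{-1}(\mu_2-\mu_1)$. With labelled data it is estimated by linear discriminant analysis (LDA). Its direction can also be found blindly, that is, without labels, by searching for a projection with extreme kurtosis \citep{PP} or skewness \citep{Lo}.

The price of the missing labels was quantified by \citet{RNV}. They showed that the maximizer of a convex combination of squared skewness and squared excess kurtosis is asymptotically normal, with a limiting covariance matrix equal to an explicit constant $C_\eta$ times that of LDA. The proportionality was later extended to all asymptotically normal affine equivariant estimators \citep{RNV2}. In these results the model stays fixed as $n$ grows. The same holds for the classical efficiency calculations for the mixture likelihood \citep{ON,GM}. But clustering is difficult precisely when there are many variables, when the groups overlap heavily, or when one of them is rare. We ask how far into these regimes the limit theorems extend, and how far they can be pushed by a better estimator.

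Several works address parts of this question. In independent component analysis with excess kurtoses bounded away from zero and infinity, \citet{AY} showed that maximizing the sample kurtosis succeeds for $n\gg p^2$ and fails for $n\ll p^2$. They obtained the rate $\sqrt{p/n}$ for $n\gtrsim p$ from robust moment estimates, and normal approximations for an estimator designed for $n\gtrsim p^2$. \citet{DDW} obtained the optimal misclassification exponent for balanced mixtures with diverging separation and $n\gg p\log n$. For balanced mixtures with excess kurtosis $\kappa$, \citet{GG} showed that a truncated kurtosis recovers the direction once $n\gtrsim p/\kappa^2$, up to logarithmic and model-dependent factors. \citet{Bui} found the worst-case rates, up to constants, for estimating the mixing measure and $\Sigma$ without any separation. None of these results gives a limit law or an optimal constant for the discriminant when the groups merge or one of them becomes rare.

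Our contributions are the following. 1) We determine when the limit theorems of \citet{RNV} hold along a sequence of models. They hold exactly when the estimator is consistent, and we locate the boundary of consistency with its constant. 2) We show that a simple damping of the index preserves the limit law, with the same $C_\eta$, up to the point where no estimator is consistent. No logarithmic factor is lost. 3) As our main result, we show that one further step replaces $C_\eta$ by the smallest possible constant on this whole range. The estimator need not be told which regime it is in. In 2) and 3) we exclude a group that is both vanishingly rare and infinitely remote.

Section \ref{sec:pp} introduces the model and treats the original estimators. Section \ref{sec:eff} gives the new estimators and the lower bound, and Section \ref{sec:disc} lists what remains open. The proofs are in Appendix \ref{sec:proofs}.

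\section{Estimation of the linear discriminant in a varying model}\label{sec:pp}

\subsection{The model and asymptotic normality}

Let $x_1,\dots,x_n$ be independent copies of
\[
x\sim\alpha_1\N_p(\mu_1,\Sigma)+\alpha_2\N_p(\mu_2,\Sigma),
\]
where $\alpha_1,\alpha_2>0$, $\alpha_1+\alpha_2=1$, $h:=\mu_2-\mu_1\ne0$ and $\Sigma$ is positive definite. Put $\theta:=\Sigma^{-1}h$, $\tau:=h'\theta$ and $\beta:=\alpha_1\alpha_2$. All of these, and $p$, may depend on $n$. In all asymptotic statements we assume
\begin{equation}\tag{A}
p\ge2,\qquad \eps:=\sqrt{p/n}\to0,\qquad n\beta\to\infty .
\end{equation}
Nothing is assumed about the conditioning of $\Sigma$.

Let $\sigma^2:=1/(1+\beta\tau)$ and $a^2:=\tau\sigma^2$, so that $\beta a^2+\sigma^2=1$. The standardized discriminant score is
\[
s:=\frac{\theta'(x-\E x)}{\sqrt{\tau(1+\beta\tau)}}=a\xi+\sigma N ,
\]
where $\xi$ is the centered indicator of the second group and $N\sim\N(0,1)$ is independent of $\xi$. The skewness and the \emph{excess} kurtosis of $s$ are
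\begin{equation}\label{eq:cum}
\gamma:=\beta(\alpha_1-\alpha_2)a^3,\qquad \kappa:=\beta(1-6\beta)a^4 .
\end{equation}

Fix $V\in\R^{p\times(p-1)}$ with $V'\Sigma V=I_{p-1}$ and $V'h=0$. Then $z:=V'(x-\E x)$ is standard normal and independent of $(\xi,N)$. If $h'u\neq0$, the projection $u'(x-\E x)$ is proportional to $s+\delta(u)'z$ for a unique error vector $\delta(u)\in\R^{p-1}$. Otherwise we set $\delta(u):=0$. Our loss is
\[
\ell(u):=1-\mathrm{Corr}(u'x,\theta'x)^2 ,
\]
which equals $|\delta(u)|^2/(1+|\delta(u)|^2)$ when $h'u\ne0$. Here $|\cdot|$ is the Euclidean norm. An estimator $u_n$ is \emph{consistent} if $\ell(u_n)\to_p0$. For a sequence $C=C_n$, we say that $u_n$ is $\AN(C)$ if it is consistent and
\begin{align}
\sqrt{n\beta\tau/C}\;\delta(u_n)&=\zeta_n+o_p(\sqrt p)\quad\text{in norm, for some }\zeta_n\sim\N_{p-1}(0,I_{p-1}),\label{eq:an1}\\
\sqrt{n\beta\tau/C}\;l_n'\delta(u_n)&\rightsquigarrow\N(0,1)\quad\text{for all deterministic unit vectors }l_n.\label{eq:an2}
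\end{align}

To connect this with the usual formulation, rescale $u_n$ to $\theta_n:=\tau u_n/(h'u_n)=\theta+\sqrt{\tau(1+\beta\tau)}\,V\delta(u_n)$ and note that $VV'=\Sigma^{-1}-\theta\theta'/\tau$. In a fixed model, \eqref{eq:an2} and the delta method give
\[
\sqrt n\Big(\frac{\theta_n}{|\theta_n|}-\frac{\theta}{|\theta|}\Big)\rightsquigarrow
\N_p\Big(0,\;C\,\frac{1+\beta\tau}{\beta|\theta|^2}\,P\Sigma^{-1}P\Big),\qquad P:=I_p-\frac{\theta\theta'}{|\theta|^2}.
\]
This is the form of the limit theorems in \citet{RNV}, in which LDA has $C=1$.

\subsection{Projection pursuit based on skewness and kurtosis}

Let $y_1(u),\dots,y_n(u)$ be the values $u'x_i$ standardized to sample mean zero and sample variance one, with divisor $n$. For fixed weights $w_1,w_2\ge0$ with $w_1+w_2=1$, the index of \citet{RNV} is
\begin{equation}\label{eq:index}
\eta_n(u):=w_1\Big[\frac1n\sum_{i=1}^n g_3\{y_i(u)\}\Big]^2+w_2\Big[\frac1n\sum_{i=1}^n g_4\{y_i(u)\}-3\Big]^2,\qquad g_k(y):=y^k .
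\end{equation}
Its population maximum is $\eta:=w_1\gamma^2+w_2\kappa^2$. We assume that
\begin{equation}\tag{W}
\liminf\{w_1(1-4\beta)+w_2(1-6\beta)^2\}>0 .
\end{equation}
This is automatic if $0<w_1<1$. For a single cumulant it keeps $\alpha_1$ away from the values at which that cumulant vanishes.

The residuals of $s^2$ and $s^3$ after projection on $1$ and $s$ are $q_2:=s^2-\gamma s-1$ and $q_3:=s^3-(\kappa+3)s-\gamma$. Their covariances $\Gamma_{jk}:=\E q_jq_k$ are
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma_{22}=\sigma^6(2+6\beta\tau+\beta\tau^2),\qquad \Gamma_{23}=\gamma\sigma^4(6+\tau),\\
\Gamma_{33}=\sigma^8\{6+24\beta\tau+9\beta(1-2\beta)\tau^2+\beta(1-3\beta)\tau^3\}.
\end{gathered}
\end{equation}
In this notation the constant in Theorem 4 of \citet{RNV} is
\[
C_\eta=\beta\tau\,\E q^2/H^2,\qquad q:=3w_1\gamma q_2+4w_2\kappa q_3,\qquad H:=3w_1\gamma^2+4w_2\kappa^2 .
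\]
Their Theorems 2 and 3 are the cases $w_1=0$ and $w_1=1$. The next result gives the range of validity of all three.

\begin{theorem}\label{th:plain}
Assume (A) and (W), let $u_n$ maximize $\eta_n$, and put $R_n:=(w_1p^3+w_2p^4)/(n^2\eta)$.
\begin{itemize}
\item[1)] If $n\eta/p\to\infty$ and $\limsup R_n<1$, then $u_n$ is consistent.
\item[2)] If $u_n$ is consistent, then $n\eta/p\to\infty$, $\limsup R_n\le1$, and $u_n$ is $\AN(C_\eta)$.
\item[3)] If $n\eta/p\to\infty$ and $\liminf R_n>1$, then $\ell(u_n)\to_p1$.
\end{itemize}
\end{theorem}

For fixed $\alpha_1$ and $\tau$, the critical dimension is $(\eta/w_2)^{1/4}\sqrt n$ if $w_2>0$, and $(|\gamma|n)^{2/3}$ if $w_2=0$. At $99\%$ of this dimension the limit law holds unchanged, and at $101\%$ the estimated projection is asymptotically uncorrelated with the discriminant. For a rare group with $\beta\to0$ and $\beta\tau\to0$, the boundary $R_n=1$ is at $p\sim\tau(n\beta)^{1/2}$ for kurtosis and at $p\sim\tau(n\beta)^{2/3}$ for skewness. The competitors of $\theta$ are directions that isolate a single observation, known as spikes in independent component analysis \citep{HSV}.

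\section{Efficient blind estimation}\label{sec:eff}

The estimators of this section are analyzed under the condition
\begin{equation}\tag{B}
\min(\tau,1/\beta)=O(1),\quad\text{or equivalently}\quad a=O(1).
\end{equation}
It allows any separation if the proportions stay away from zero, and any proportions if the separation is bounded.

\subsection{A damped index}

Spikes can be suppressed by limiting the influence of large projected values, as in \citet{AY} and \citet{GG}. We need a version that leaves the limit law intact and has no tuning parameter. The \emph{damped index} is \eqref{eq:index} with
\[
g_k(y):=\frac{y^k}{1+\eps y^2},\qquad k=3,4 .
\]

\begin{theorem}\label{th:damped}
Assume (A), (B), (W) and $n\eta/p\to\infty$. Then the maximizer of the damped index is $\AN(C_\eta)$, and its error vector has norm $O_p(\sigma\eps/\sqrt\eta)$.
\end{theorem}

\subsection{An efficient estimator}

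Let $\Lambda(y):=1/(1+e^{-y})$. The posterior probability of the second group given $s=y$ is
\begin{equation}\label{eq:pi}
\pi(y):=\Lambda\Big\{\log\frac{\alpha_2}{\alpha_1}+b\Big(y-\frac{\vartheta}{2}\Big)\Big\},\qquad b:=\frac a{\sigma^2},\quad \vartheta:=(\alpha_1-\alpha_2)a .
\end{equation}
Define
\[
\I:=\beta\tau-\tau(1+\beta\tau)\,\E[\pi(s)\{1-\pi(s)\}],\qquad C_*:=\beta\tau/\I .
\]
The number $\I$ is the Fisher information for a rotation of the discriminant. Information formulas of this kind go back to \citet{ON} and \citet{GM}.

\begin{lemma}\label{lem:info}
\leavevmode
\begin{itemize}
\item[1)] We have $1<C_*<C_\eta$ for all parameters and weights with $\eta>0$.
\item[2)] Under (B), $\I\asymp(\gamma^2+\kappa^2)/\sigma^2$.
\item[3)] If $\tau\to0$, then $\I\sim\gamma^2/2+\kappa^2/6$. If $\tau\to\infty$ and (B) holds, then $C_*\to1$.
\end{itemize}
\end{lemma}

If $\sigma$ is small, then $\gamma^2+\kappa^2$ is bounded away from zero. So under (A) and (B), and for $0<w_1<1$, the conditions $n\I/p\to\infty$ and $n\eta/p\to\infty$ are equivalent.

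To define the estimator $u_n^*$, split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\begin{enumerate}
\item On the first half, maximize the damped index with $w_1=4/5$. Let $y(x)$ be the resulting projection, standardized on that half. Let $\hat\gamma$ and $\hat\kappa$ be the two bracketed quantities in \eqref{eq:index} at the maximum.
\item Let $\hat\rho$ be the positive solution of $\hat\gamma^2/\rho-2\rho^2=\hat\kappa$. Put
\[
\hat\vartheta:=\hat\gamma/\hat\rho,\quad \hat a:=(\hat\vartheta^2+4\hat\rho)^{1/2},\quad \hat\alpha_1:=1-\hat\alpha_2:=(1+\hat\vartheta/\hat a)/2,\quad \hat\sigma^2:=\max(1-\hat\rho,1/n),
\]
and let $\hat\pi$ be \eqref{eq:pi} with these values.
\item On the second half, let $\bar m$ be the average of the derivatives $\hat\pi'\{y(x_i)\}$. Compute the slope vector in the least squares regression, with intercept, of $\hat\pi\{y(x_i)\}-\bar m\,y(x_i)$ on $x_i$.
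\item Repeat with the halves exchanged. Scale the two slope vectors so that their projections of the full sample have unit variances and positive correlation, and let $u_n^*$ be their average.
\end{enumerate}
If a step is undefined, we return the maximizer from Step 1. Step 2 is the classical method of moments: it inverts \eqref{eq:cum}, with $\rho=\beta a^2$. Step 3 is one FastICA iteration \citep{Hy}, whose unbiasedness in the Gaussian directions is the identity behind \citet{Bl}. Sample splitting is used as in \citet{Sc}. The content of the following theorem is that this combination stays efficient as the model degenerates.

\begin{theorem}\label{th:eff}
Assume (A), (B) and $n\I/p\to\infty$. Then $u_n^*$ is $\AN(C_*)$.
\end{theorem}

\subsection{Asymptotic comparisons}

Neither the condition $n\I/p\to\infty$ nor the constant $C_*$ can be improved. Below, the infimum is over all blind estimators, even those that know $\alpha_1$ and $\tau$. The supremum is over all $(\mu_1,\mu_2,\Sigma)$ with the given $\tau$.

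\begin{theorem}\label{th:lower}
\leavevmode
\begin{itemize}
\item[1)] For all $n$, $p\ge2$, $\alpha_1$ and $\tau$,
\[
\inf_{u_n}\sup\E\,\ell(u_n)\ge\frac{p-1}{n\I+2p}.
\]
In particular, no estimator is uniformly consistent unless $n\I/p\to\infty$.
\item[2)] Under the assumptions of Theorem \ref{th:eff},
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\inf_{u_n}\sup\E\min\Big\{K,\frac{n\I}{p-1}\,\ell(u_n)\Big\}=1 .
\]
For $u_n^*$, the upper limit of the supremum is at most one for every $K$.
\end{itemize}
\end{theorem}

Two examples show the size of the gains. For balanced groups with $\tau=n^{-1/16}$, the original estimators break down at $p\asymp n^{7/16}$. The estimator $u_n^*$ is efficient for all $p=o(n^{3/4})$, and nothing is uniformly consistent beyond that. For $\beta=1/6$ and $\tau\to\infty$, we have $C_\eta\to3$ for every $w_1>0$, while $C_*\to1$.

\citet{RNV} observed numerically that the weight with the best average efficiency seems to tend to $0.8$ as $\tau\to0$. This is the weight in the statistic of \citet{JB} and in the index of \citet{JS}. It has the following exact optimality property.

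\begin{corollary}\label{cor:jb}
Let $0<w_1<1$. Then $C_\eta/C_*\to1$ along every sequence with $\tau\to0$ if and only if $w_1=4/5$. For this weight, under (A), $\tau\to0$ and $n\I/p\to\infty$, the maximizer of the damped index is itself $\AN(C_*)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The limit laws for skewness and kurtosis can fail for two reasons. One is the presence of spikes, which damping removes. The other is that $n\eta/p$ stays bounded, and under (B), with both weights positive, this defeats every method.

Three questions remain. Theorem \ref{th:plain} does not decide consistency when $R_n\to1$. Groups that are both rare and remote are covered by Theorem \ref{th:plain} and part 1) of Theorem \ref{th:lower}, but not by Theorems \ref{th:damped} and \ref{th:eff}. Finally, like those of \citet{RNV}, our results concern global maximizers. We make no claim about computing them, and there is evidence that polynomial-time recovery is impossible in general when $p\gg\sqrt n$ \citep{DDW,AY}.

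\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs of technical results}\label{sec:proofs}

Implicit constants depend only on the weights and, where (B) is assumed, on the bound for $a$. We pass freely to subsequences along which the parameters converge. We use that $\E|s|^j\lesssim1+\beta a^j$ and $a^2\le1/\beta$. Write $c_3:=\gamma$ and $c_4:=\kappa$. If $a>3$, then $\beta<1/9$ and so $|c_k|\asymp\beta a^k$. Let $m_j:=\E N^j$ and $\lambda:=\sqrt\eta$.

For $y,\tilde y\in\R^n$ put $\ip y{\tilde y}:=n^{-1}\sum y_i\tilde y_i$ and $\|y\|_k:=\ip1{|y|^k}^{1/k}$, with functions acting entrywise. Population norms are written $\|\cdot\|_{L^k}$, and $\|\cdot\|$ is the operator norm. Let $\bar s$ and $\varsigma^2$ be the sample mean and variance of the $s_i$, and put $\hat s_i:=(s_i-\bar s)/\varsigma$. Since $\E s^4\lesssim1/\beta$, we have $\varsigma\to_p1$. Let $Z$ have rows $z_i'$, let $\Pi$ be the projection of $\R^n$ onto $\{1,\hat s\}^\perp$, and put $S:=(Z'\Pi Z/n)^{-1/2}$ and $W:=\Pi ZS$. Thus
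\begin{equation}\label{eq:W}
Wv=ZSv-\ip1{ZSv}1-\ip{\hat s}{ZSv}\hat s .
\end{equation}
Given the $s_i$, the matrix $Z'\Pi Z$ is Wishart with $n-2$ degrees of freedom, and $Z'1/\sqrt n$ and $Z'\hat s/\sqrt n$ are standard normal. Hence $\|S-I\|$, $|Z'1|/n$ and $|Z'\hat s|/n$ are $O_p(\eps)$.

The standardized projections $y(u)$ are exactly the vectors $t\hat s+Wv$ with $t^2+|v|^2=1$. Both indices are even, so we take $t\ge0$. By \eqref{eq:W}, $\delta(u)=\varsigma Sv/(t-\ip{\hat s}{ZSv})$. Therefore
\begin{equation}\label{eq:transfer}
\ell(u)=|v|^2+o_p(1)\ \text{ uniformly},\qquad \delta(u)=v+o_p(|v|)\ \text{ if } |v|=o_p(1).
\end{equation}
Either index equals $|F(t,v)|^2$, where
\[
F(t,v):=\big(\sqrt{w_1}\ip1{g_3(t\hat s+Wv)},\ \sqrt{w_2}\{\ip1{g_4(t\hat s+Wv)}-3\}\big).
\]
We also put $A:=F(1,0)$ and
\[
c(t):=(\sqrt{w_1}\gamma t^3,\sqrt{w_2}\kappa t^4),\qquad
Bv:=\big(\sqrt{w_1}\ip{g_3'(\hat s)}{Wv},\sqrt{w_2}\ip{g_4'(\hat s)}{Wv}\big).
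\]
Five auxiliary lemmas precede the proofs of Theorems \ref{th:plain} and \ref{th:damped}.

\begin{lemma}\label{lem:sym}
For large $n$, the maximizer of either index is almost surely unique up to sign. For these maximizers and for $u_n^*$, \eqref{eq:an1} implies \eqref{eq:an2}.
\end{lemma}

\begin{proof}
Write the index as $G(Xu)$, where $X$ is the data matrix. The function $G^*(X):=\max_{|u|=1}G(Xu)$ is locally Lipschitz where the centered $X$ has rank $p$, so it is differentiable almost everywhere. It is positive almost everywhere, because $G$ is real analytic on the nonconstant vectors and not identically zero. At a point of differentiability, every maximizer $u$ satisfies $\nabla G^*(X)=\nabla G(Xu)u'$. This determines $u$ up to sign unless $\nabla G(Xu)=0$.

Now $\nabla G(Xu)$ is the residual of $d_3g_3'(y)+d_4g_4'(y)$ on $1$ and $y=y(u)$, for some $(d_3,d_4)\neq0$. If it vanishes, all $y_i$ are zeros of a nonzero rational function whose numerator has degree at most five. Then at least $n/5>p$ observations lie on one hyperplane, which has probability zero.

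Thus the maximizers are affine equivariant up to scale. So is $u_n^*$, since changing the sign of $y$ in Step 1 only changes the sign of the slope in Step 3. Rotating all $z_i$ shows that the error vector is spherically symmetric. By \eqref{eq:an1}, its rescaled version has the law of $\{|\zeta_n|+o_p(\sqrt p)\}U$, with $U$ independent and uniform on the sphere. Finally, $|\zeta_n|\,l_n'U\sim\N(0,1)$ and $\sqrt p\,l_n'U=O_p(1)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $T$ be a product of at most two centered balls of radius at most $2$ and dimension at most $p+1$. Let $f_1,\dots,f_n$ be independent random Lipschitz functions on $T$ with $f_i(0)=0$. Suppose that for all $\omega\ne\tilde\omega$ the quotients $D_i:=\{f_i(\omega)-f_i(\tilde\omega)\}/|\omega-\tilde\omega|$ satisfy $n^{-1}\sum\|D_i\|_{L^4}^2\le K_1^2$ and have subexponential norms at most $K_2$. Then
\[
\E\sup_T\Big|\frac1n\sum_{i=1}^n(f_i-\E f_i)\Big|\lesssim K_1\eps+K_2\eps^2 .
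\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $n^{-1}\sum\E|D_i|^j\le j!K_1^2(KK_2)^{j-2}$ for $j\ge2$ and an absolute constant $K$. By Bernstein's inequality, an increment of the process exceeds a constant times $(K_1\sqrt{x/n}+K_2x/n)|\omega-\tilde\omega|$ with probability at most $2e^{-x}$. For such processes, chaining bounds the expected supremum by a constant times $K_1\gamma_2(T)/\sqrt n+K_2\gamma_1(T)/n$ \citep[Theorem 3.5]{Di}. Here Talagrand's functionals satisfy $\gamma_2(T)\lesssim\sqrt p$ and $\gamma_1(T)\lesssim p$.
\end{proof}

By Minkowski's inequality, it is enough to check the hypotheses for directional derivatives. The order of the next bound is known in the unweighted case \citep{ACS}, and the separation of large coordinates follows \citet{ALPT}. We need weights and the constant one in the last term.

\begin{lemma}\label{lem:gauss}
Let $L:=n^{1/8}$ and let $y\in\R^n$ be independent of $Z$. Then $\sup_{|v|=1}|\ip y{Zv}|=O_p(\|y\|_2\eps)$. For $j=2,3,4$,
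\[
\sup_{|v|=1}|\ip y{(Zv)^j-m_j}|\le O_p(\|y\|_2\eps+\|y\|_\infty L^{j-2}\eps^2)+\{1+o_p(1)\}\|y\|_\infty p^{j/2}/n .
\]
The same bound holds for $|Zv|^j-\E|N|^j$.
\end{lemma}

\begin{proof}
The first claim holds because $Z'y$ is normal given $y$. For the second, let $f(x):=x^2\max\{-L,\min(x,L)\}^{j-2}$, so that $|f'(x)|\le j|x|\min(|x|,L)^{j-2}$. Given $y$, Lemma \ref{lem:chain} applies to $y_if(z_i'v)$ with $K_1\lesssim\|y\|_2$ and $K_2\lesssim\|y\|_\infty L^{j-2}$. Also $\E f(N)=m_j+O(\eps)$.

It remains to bound $\sum_{i\in J}|z_i'v|^j$, where $J:=\{i:|z_i'v|>L\}$. For a fixed set $J$ of rows, $\|Z_J\|$ exceeds $\sqrt p+\sqrt{|J|}+x$ with probability at most $e^{-x^2/2}$. By a union bound, with probability tending to one, $\|Z_J\|\le\sqrt p+3\sqrt{|J|\log n}$ for all $J$. For our $J$ we have $L\sqrt{|J|}\le\|Z_J\|$, whence $\sqrt{|J|}\le2\sqrt p/L$ and $\|Z_J\|\le\{1+o(1)\}\sqrt p$. The sum is at most $\|Z_J\|^j$. For absolute powers, use $|f|$.
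\end{proof}

\begin{lemma}\label{lem:exp}
For the original index put $\nu:=\lambda\sqrt{R_n}$. For the damped index assume (B) and put $\nu:=0$. There is a random variable $r=O_p(\eps)+o_p(\lambda+\nu)$ such that $\|B\|\le r$, $\max_{|v|=1}|F(0,v)|\ge\nu-r$, and, whenever $t^2+|v|^2=1$ and $t\ge0$,
\begin{align}
|F(t,v)-c(t)|&\le\nu|v|^3+r,\label{eq:glob}\\
|F(t,v)-A-Bv-c(t)+c(1)|&\le\nu|v|^3+r|v|^2.\label{eq:loc}
\end{align}
\end{lemma}

\begin{proof}
\emph{The original index.} Fix $k\in\{3,4\}$ and put $\nu_k:=p^{k/2}/n$, so that $\nu^2=w_1\nu_3^2+w_2\nu_4^2$. Let $r_k$ stand for any quantity of order $O_p(\eps)+o_p(|c_k|+\nu_k)$. On the sphere we have the identity
\[
\ip1{(t\hat s+Wv)^k}-m_k=t^k\{\ip1{\hat s^k}-m_k\}+\sum_{j=1}^k\binom kjt^{k-j}\ip{\hat s^{k-j}}{(Wv)^j-m_j|v|^j}.
\]
The $j$th inner product is homogeneous of degree $j$ in $v$, and $1-t\le|v|^2$. So it suffices to show, uniformly over unit vectors $v$, that
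\begin{itemize}
\item[a)] $\ip1{\hat s^k}-m_k=c_k+r_k$;
\item[b)] $\ip{\hat s^{k-j}}{(Wv)^j-m_j}=r_k$ for $1\le j<k$;
\item[c)] $|\ip1{(Wv)^k}-m_k|\le\nu_k+r_k$, and the left side is $\nu_k+r_k$ at $v=z_1/|z_1|$.
\end{itemize}

For a), the $j$th raw sample moment $M_j$ of the $s_i$, $j\le k$, has standard deviation $O(n^{-1/2}+\beta a^j/\sqrt{n\beta})$. This is $r_k$, as is seen by treating $a\le3$ and $a>3$ separately. Moreover, $M_1=O_p(n^{-1/2})$ and $M_2\to_p1$. Hence the sample cumulants $M_3-3M_1M_2+2M_1^3$ and $M_4-4M_1M_3-3M_2^2+12M_1^2M_2-6M_1^4$ equal $c_3+r_3$ and $c_4+r_4$. Division by $\varsigma^k$ gives a).

For b) and c), we first note that
\begin{equation}\label{eq:young}
(a+L)^ip^{(k-i)/2}/n=r_k,\qquad 1\le i\le k-2 .
\end{equation}
Indeed, $L^ip^{(k-i)/2}/n$ is at most $\eps$ if $p\le n^{1/3}$, and at most $n^{-1/24}\nu_k$ otherwise. If $a>3$, then
\[
a^ip^{(k-i)/2}/n=(n\beta)^{-i/k}(\beta a^k)^{i/k}\nu_k^{1-i/k}=o(|c_k|+\nu_k).
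\]
The case $i=k-2$ of this display also gives $\sqrt\beta a^{k-1}\eps=(\beta a^k\cdot a^{k-2}p/n)^{1/2}=o(|c_k|+\nu_k)$. Consequently $\|\hat s^i\|_2\,\eps=O_p(1+\sqrt\beta a^i)\eps=r_k$ for $i<k$ and all $a$. Since $\|\hat s\|_\infty=O_p(a+L)$, Lemma \ref{lem:gauss} and \eqref{eq:young} give b) and the inequality in c), with $Z$ in place of $W$. At $v=z_1/|z_1|$, the variables $z_i'v$, $i\ge2$, are independent standard normal, while $|z_1|^k/n=\nu_k+O_p(p^{(k-1)/2}/n)=\nu_k+r_k$. This gives the rest of c) for $Z$.

To pass to $W$, put $K_n:=\|\hat s\|_k+\sup_{|v|=1}\|Zv\|_k$. Then $K_n^k=O_p(1+|c_k|+\nu_k)$ by Lemma \ref{lem:gauss}, and $\|Wv-Zv\|_k=O_p(\eps K_n)$ by \eqref{eq:W}. By H\"older's inequality, each inner product changes by $O_p(\eps K_n^k)=r_k$.

\emph{The damped index.} Write $g=g_k$ and $M:=\eps^{-1/2}$. Differentiation gives
\begin{equation}\label{eq:gder}
|g''(x)|\lesssim\min(|x|,M)^{k-2},\quad |g'''(x)|\lesssim\min(|x|,M)^{k-3},\quad |g''(x)-k(k-1)x^{k-2}|\lesssim\eps|x|^k .
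\end{equation}
Under (B), the vectors $X_i:=(1,s_i,z_i')'$ have bounded subgaussian norm. Put $\Phi_n(\omega):=n^{-1}\sum g(\omega'X_i)$ and $\Phi(\omega):=\E(\omega'X_1)^k$. We claim that
\begin{equation}\label{eq:hess}
\sup_{|\omega|\le2}\|\nabla^2\Phi_n(\omega)-\nabla^2\Phi(\omega)\|=O_p(\eps).
\end{equation}
For $|e|\le1$, the summand $g''(\omega'X_i)(e'X_i)^2$ differs from
\[
f_i(\omega,e):=g''(\omega'X_i)\min\{(e'X_i)^2,M^2\}
\]
by at most a constant times $\tilde f_i(e):=M^2\{(e'X_i)^2-M^2\}_+$. The derivatives of $f_i$ and $\tilde f_i$ in a unit direction $e_0$, with respect to either argument, are bounded by a constant times $M^2|e'X_i||e_0'X_i|$. They are also bounded by a fixed polynomial in $|\omega'X_i|$, $|e'X_i|$ and $|e_0'X_i|$, because $M^2\le(e'X_i)^2$ wherever $\tilde f_i\ne0$. So Lemma \ref{lem:chain} applies to both families with $K_1\lesssim1$ and $K_2\lesssim1/\eps$. Furthermore, $\E\tilde f_i=O(\eps)$ by the subgaussian tail bound. Together with the last bound in \eqref{eq:gder}, this proves \eqref{eq:hess}.

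As $\Phi_n-\Phi$ and its gradient vanish at zero, they too are $O_p(\eps)$ on the ball. By \eqref{eq:W}, the entries of $t\hat s+Wv$ are $T(t,v)'X_i$, where the linear map $T$ is within $O_p(\eps)$ of $(t,v)\mapsto(0,t,v)$. The first three derivatives of $\Phi$ are bounded on the ball. Hence
\[
\ip1{g(t\hat s+Wv)}-\Phi(0,t,v)
\]
and its first two derivatives are $O_p(\eps)$, uniformly over $t^2+|v|^2\le1$. Its derivative in $v$ at $(1,0)$ is $v\mapsto\ip{g'(\hat s)}{Wv}$, and $\Phi(0,t,v)=m_k+c_kt^k$ on the sphere. A Taylor expansion at $(1,0)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
In the setting of Lemma \ref{lem:exp}, suppose that $\eps=o(\lambda)$, $\nu=O(\lambda)$ and the maximizer is consistent. Then it is $\AN(C_\eta)$. Separately, (B) alone implies $\E q^2\asymp\sigma^2\lambda^2$.
\end{lemma}

\begin{proof}
\emph{The size of $q$.} Write $q=d_2q_2+d_3q_3$, so that $|d_2|+|d_3|\asymp\lambda$. If $\beta\le1/6$, then $d_2d_3\Gamma_{23}\ge0$. If $\beta>1/6$, then $\Gamma_{23}^2\le\frac23\Gamma_{22}\Gamma_{33}$. To see this, note that
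\[
\Gamma_{23}^2=\sigma^{14}\beta^2(1-4\beta)(36\tau^3+12\tau^4+\tau^5),\qquad
\Gamma_{22}\Gamma_{33}\ge\sigma^{14}\beta^2\{51\tau^3+6\tau^4+(1-3\beta)\tau^5\},
\]
and compare coefficients. In both cases $\E q^2\asymp d_2^2\Gamma_{22}+d_3^2\Gamma_{33}$. From \eqref{eq:Gamma} and $\sigma^2+\beta a^2=1$ we get $\Gamma_{22}\asymp\sigma^2(1+\beta a^4)$ and $\Gamma_{33}\asymp\sigma^2(1+\beta a^6)$. This proves the last claim. Since $|\gamma|\lesssim|\kappa|$ and $\Gamma_{22}\lesssim\Gamma_{33}$ for $a>3$, it also gives, for all $a$,
\begin{equation}\label{eq:qsize}
\E q^2\gtrsim\lambda^2(\Gamma_{22}+\mathbf 1\{w_2>0\}\Gamma_{33}).
\end{equation}

\emph{Its sample version.} We have $r=o_p(\lambda)$ and $A=c(1)+o_p(\lambda)$. Also $A'Bv=\ip Q{Wv}$, where
\[
Q:=\Pi\{\sqrt{w_1}A_1g_3'(\hat s)+\sqrt{w_2}A_2g_4'(\hat s)\}
\]
depends only on the $s_i$. We show that $\|Q\|_2^2/\E q^2\to_p1$. Regard $q,q_2,q_3$ also as the vectors of their sample values. The projection $\Pi$ annihilates affine functions of $s$. So for the original index $Q=\Pi(\hat d_2q_2+\hat d_3q_3)$, where $\hat d_j=d_j+o_p(\lambda)$, and $\hat d_3=0$ if $w_2=0$. By \eqref{eq:qsize}, $\|Q-\Pi q\|_2^2=o_p(\E q^2)$.

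Damping adds to $g_k'$ a term $\eps\phi$ with $|\phi'(x)|\lesssim|x|^k$. Subtract from $\phi$ its affine interpolant at the two possible values of $(a\xi_i-\bar s)/\varsigma$. As $\hat s_i$ differs from this value by $\sigma N_i/\varsigma$, we get $\|\Pi\phi(\hat s)\|_2=O_p(\sigma)$. So damping changes $Q$ by $O_p(\eps\sigma\lambda)$, which is negligible.

Within each group, $q$ is a polynomial of degree at most three in $N$, so its fourth moment is at most a constant times its squared second moment. Hence $\E q^4\lesssim(\E q^2)^2/\beta$. As $\E s^4\lesssim1/\beta$, $\E q=\E qs=0$ and $n\beta\to\infty$, Chebyshev's inequality gives
\[
\|\Pi q\|_2^2=\ip qq-\ip q1^2-\ip q{\hat s}^2=\{1+o_p(1)\}\E q^2 .
\]

\emph{Linearization.} Put $v_0:=B'A/H=SZ'Q/(nH)$. It is $o_p(1)$, because $H\asymp\lambda^2$. Squaring \eqref{eq:loc} gives, uniformly in $v$,
\[
|F(t,v)|^2=|A|^2+H|v_0|^2-H|v-v_0|^2+H|v|^2\{o_p(1)+O_p(|v|)\}.
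\]
The maximizer $\hat v$ is $o_p(1)$ by \eqref{eq:transfer}. Comparing it with $v_0$ yields $|\hat v-v_0|^2=o_p(|\hat v|^2+|v_0|^2)$, so that $\hat v=v_0+o_p(|v_0|)$. Finally, $Z'Q=\sqrt n\|Q\|_2\,\zeta_n$ with $\zeta_n$ standard normal, and $\E q^2/H^2=C_\eta/(\beta\tau)$. Now \eqref{eq:transfer} gives \eqref{eq:an1}, and Lemma \ref{lem:sym} gives \eqref{eq:an2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plain}]
By Lemma \ref{lem:exp}, the maximizer $(\hat t,\hat v)$ satisfies
\begin{equation}\label{eq:compete}
\max(\lambda,\nu)-r\le|F(\hat t,\hat v)|\le\lambda\hat t^2+\nu|\hat v|^2+r .
\end{equation}
Under the assumptions of 1), this gives $|\hat v|^2\le2r/(\lambda-\nu)\to_p0$. If instead $\eps=o(\nu)$ and $\liminf\nu/\lambda>1$, it gives $\hat t^2\le2r/(\nu-\lambda)\to_p0$. By \eqref{eq:transfer}, parts 1) and 3) follow.

Assume now that $u_n$ is consistent. We have just seen that no subsequence can have $\eps=o(\nu)$ and $\liminf\nu/\lambda>1$. It therefore suffices to show that $\eps=o(\lambda)$, for then $\limsup\nu/\lambda\le1$ and Lemma \ref{lem:local} applies.

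Suppose that $\lambda=O(\eps)$ along a subsequence. Then $\nu=O(\eps)$ along it as well. By \eqref{eq:loc}, there is $K_n=O_p(1)$ with
\[
\|B\|\le K_n\eps,\qquad |F(t,v)-A-Bv|\le K_n\eps|v|^2 .
\]
Consistency thus implies $\max|F|\le|A|+o_p(\eps)$.

On the other hand, $\eta=\beta^2a^6\{w_1(1-4\beta)+w_2(1-6\beta)^2a^2\}\to0$. Since $\beta\le1/4$, condition (W) forces $\beta a^2\to0$. So the empirical distribution of $\hat s$ converges weakly, in probability, to $\N(0,1)$. Choose a unit vector $e\in\R^2$, depending only on the $s_i$, with $e'A=|A|$ and with $e_j=0$ if $w_j=0$. Then $B'e=SZ'Q_e/n$, where $Q_e:=\Pi(3\sqrt{w_1}e_1\hat s^2+4\sqrt{w_2}e_2\hat s^3)$. This is a polynomial in $\hat s$ of degree at most three whose coefficient vector is bounded away from zero. The empirical Gram matrix of $1,\hat s,\hat s^2,\hat s^3$, restricted to $|\hat s_i|\le1$, has a positive definite limit. Hence $1/\|Q_e\|_2=O_p(1)$, and $b_n:=|B'e|/\eps$ satisfies $1/b_n=O_p(1)$. Taking $v$ of length $b_n/(2K_n)$ in the direction of $B'e$ gives
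\[
|F(t,v)|\ge e'F(t,v)\ge|A|+\eps b_n^2/(4K_n),
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:damped}]
Inequality \eqref{eq:compete} holds with $\nu=0$ and gives consistency. Lemma \ref{lem:local} gives the limit law, and also the rate, since $\E q^2/H^2\asymp\sigma^2/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Let $f$ be the density of $s$ and put $\chi(y):=y+f'(y)/f(y)$. Direct differentiation gives $\chi(y)=b\{\pi(y)-\alpha_2-\beta ay\}$. Integration by parts gives
\begin{equation}\label{eq:stein}
\E\{\psi(s)\chi(s)\}=\E\{s\psi(s)-\psi'(s)\}
\end{equation}
whenever $\psi$ and $\psi'$ grow at most exponentially. In particular, $\chi(s)$ is orthogonal to $1$ and $s$. So $\chi(s)=b\,\mathcal R\pi(s)$, where $\mathcal R$ denotes the population residual after projection on $1$ and $s$. Since $\mathrm{Var}\,\pi(s)=\beta-\E[\pi(s)\{1-\pi(s)\}]$ and $b^2=\tau(1+\beta\tau)$, we obtain $\E\chi(s)^2=\I$.

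By \eqref{eq:stein}, $\E\{q\chi(s)\}=H$, and hence $\I\ge H^2/\E q^2$. The inequality is strict, because $\chi$ grows linearly and $q$ does not. Clearly $\I<\beta\tau$. This proves 1).

Assume (B) and take $w_1=4/5$, so that $\lambda^2\asymp\gamma^2+\kappa^2$ and $\beta a^4\lesssim\lambda\lesssim\beta a^3$. By 1) and Lemma \ref{lem:local}, $\I\gtrsim\lambda^2/\sigma^2$. The operator $\mathcal R$ is uniformly bounded on $L^4$. We prove
\begin{equation}\label{eq:L4}
\|\chi(s)\|_{L^4}\lesssim\lambda/\sigma ,
\end{equation}
which gives 2), and obtain 3) on the way. Along subsequences there are three cases.

\emph{Case I: $a\to0$.} At $y_*:=\log(\alpha_2/\alpha_1)$, the first three derivatives of $\Lambda$ are $\beta$, $\beta(\alpha_1-\alpha_2)$ and $\beta(1-6\beta)$. Moreover, $|\Lambda^{(j)}(y_*+y)|\lesssim\beta e^{|y|}$ for $1\le j\le4$. As $b=a\{1+O(a^2)\}$ and $|\vartheta|\le a$, a Taylor expansion gives
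\begin{equation}\label{eq:taylor}
\chi''(y)=b\pi''(y)=\gamma+\kappa y+O(\beta a^5e^{2|y|}),\qquad \beta a^5=o(\lambda).
\end{equation}
Thus $\chi(s)=\gamma q_2/2+\kappa q_3/6+o(\lambda)$ in $L^4$, which gives \eqref{eq:L4}. Since $(\Gamma_{22},\Gamma_{23},\Gamma_{33})\to(2,0,6)$, it also gives the first claim in 3).

\emph{Case II: $a$ and $\sigma$ have positive limits.} Here $b$ is bounded and $\lambda\asymp\beta$, so $|\chi''(y)|\lesssim\lambda e^{K|y|}$ for a constant $K$. As $\chi(s)$ is orthogonal to $1$ and $s$, bounds of the same form hold for $\chi'$ and $\chi$. This gives \eqref{eq:L4}. By \eqref{eq:taylor}, these three bounds hold in Case I too.

\emph{Case III: $\sigma\to0$.} Here $\beta\asymp a\asymp\lambda\asymp1$. For later use, let $y=y_0+ts+v'z$ with $y_0\to0$, $t\to1$ and $|v|=O(\sigma)$. Let $\tilde\pi(y)=\Lambda\{\tilde b(y-\tilde y)\}$ with $\tilde b\to\infty$ and $\tilde y-\vartheta/2\to0$. Then
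\begin{equation}\label{eq:sep}
\tilde\pi(y)=\text{const}+\{1+o(1)\}\xi+o(\sigma)\ \text{ in }L^4,\qquad \E\tilde\pi'(y)\to0 .
\end{equation}
Indeed, within each group $y$ is normal, with standard deviation of order $\sigma$ and with mean at distance $a/2+o(1)$ from $\tilde y$. At the two means, $\tilde\pi$ tends to $0$ and $1$. Within distance $a/4$ of the group mean, $\tilde\pi'\to0$ uniformly. Outside this interval, the conditional probability and the conditional density of $y$ are smaller than any power of $\sigma$. As $0\le\tilde\pi\le1$ and $\int\tilde\pi'=1$, \eqref{eq:sep} follows.

Now $\mathcal R\xi=\sigma^2\xi-\beta a\sigma N$ has variance $\beta\sigma^2$ and $L^4$ norm $O(\sigma)$. Applying \eqref{eq:sep} to $\pi(s)$ gives
\begin{equation}\label{eq:sepchi}
\chi(s)=b\{\mathcal R\xi+o(\sigma)\}\ \text{ in }L^4,\qquad \I\sim b^2\beta\sigma^2=\beta\tau .
\end{equation}
This proves \eqref{eq:L4} and the second claim in 3).
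\end{proof}

When the groups merge, Step 2 need not estimate $\alpha_1$ consistently. The next lemma provides the weaker conclusion that we need. We keep $w_1=4/5$ until the end of the proof of Theorem \ref{th:eff}.

\begin{lemma}\label{lem:inv}
Assume (B), and let $(\hat\gamma,\hat\kappa)=(\gamma,\kappa)+o(\lambda)$ be deterministic. Then Step 2 is defined for large $n$, $\hat a-a\to0$ and $\hat\rho-\beta a^2\to0$. If $\liminf a>0$, then also $\hat\alpha_j/\alpha_j\to1$ for $j=1,2$.
\end{lemma}

\begin{proof}
The equation for $\hat\rho$ has a unique positive solution unless $\hat\gamma=0\le\hat\kappa$. Substitution shows that $\hat\rho=\hat\beta\hat a^2$, where $\hat\beta:=\hat\alpha_1\hat\alpha_2$, and that $(\hat\alpha_1,\hat a)$ is the unique pair that \eqref{eq:cum} maps to $(\hat\gamma,\hat\kappa)$.

By \eqref{eq:cum}, $\kappa_+\le a|\gamma|$. So the directions of $(\gamma,\kappa)$ and $(\hat\gamma,\hat\kappa)$ stay away from $(0,1)$, and $\hat\rho$ exists. Away from that direction, the ratio $\kappa_+/|\gamma|$, taken as zero if $\kappa\le0$, is a uniformly continuous function of the direction. Thus $\hat\kappa_+/|\hat\gamma|=\kappa_+/|\gamma|+o(1)$. Since $\hat\rho$ is bounded, $\hat a\to\infty$ would give $\hat\beta\to0$ and $\hat\kappa/|\hat\gamma|\sim\hat a$. So $\hat a$ is bounded, and we may assume that all parameters converge.

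If $\lambda$ has a positive limit, then so do $\beta$ and $a$, and uniqueness shows that the two pairs have the same limit. Suppose that $\lambda\to0$. Then $a\to0$ or $\beta\to0$. In either case $\beta a^2\to0$ and $a-\kappa_+/|\gamma|\to0$. The same holds for the estimates, which gives the first two conclusions. If moreover $a$ has a positive limit, then $\kappa\asymp|\gamma|\asymp\lambda$, so $\hat\kappa/\kappa\to1$ and $\hat\gamma/\gamma\to1$. Hence $\hat\beta/\beta\to1$, and the same group is the rare one for both pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
Condition on the first half, and write the projection of Step 1 as $y=y_0+ts+v'z$ with $t\ge0$. By Theorem \ref{th:damped}, \eqref{eq:glob} and Lemma \ref{lem:info}, the relations
\[
y_0\to0,\qquad t\to1,\qquad |v|=O(\eps/\sqrt\I)=o(\sigma),\qquad(\hat\gamma,\hat\kappa)=(\gamma,\kappa)+o(\lambda)
\]
hold in probability. It therefore suffices to treat deterministic sequences that satisfy them. Put $m:=\E\hat\pi'(y)$, $Y:=\hat\pi(y)-my$ and $D:=\mathrm{Cov}(Y,s)$. We claim that $D\ne0$ for large $n$ and that
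\begin{equation}\label{eq:key}
\frac{\mathcal RY}{D}=\frac{\chi(s)}{\I}+\varrho,\qquad\|\varrho\|_{L^4}=o(\I^{-1/2}),\qquad\frac{\bar m-m}D\to_p0 .
\end{equation}

\emph{Cases I and II.} Here $\I\asymp\lambda^2$. With $\hat b:=\hat a/\hat\sigma^2$, we have
\[
|\hat b\hat\pi''(x)-\chi''(x)|\le o(\lambda)e^{K|x|},\qquad x\in\R .
\]
In Case I, this follows from \eqref{eq:taylor} applied to both pairs of parameters, since $\hat a\to0$ by Lemma \ref{lem:inv}. In Case II, that lemma shows that the slopes and the intercepts in \eqref{eq:pi} differ by $o(1)$, and the mean value theorem applies. Hence $\hat b\hat\pi$ is the sum of an affine function and a function $\psi$ with $|\psi-\chi|+|\psi'-\chi'|\le o(\lambda)e^{K|x|}$, after increasing $K$. The affine part affects none of $\mathcal RY$, $D$ and $\bar m-m$.

The variables $s$ and $y$ have bounded exponential moments, and $y-s\to0$ in every $L^j$. So $\psi(y)=\chi(s)+o(\lambda)$ in $L^4$, and $\psi'(y)=O(\lambda)$ in $L^2$. It follows that
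\[
\hat b\,\mathcal RY=\mathcal R\psi(y)-\{\E\psi'(y)\}v'z=\chi(s)+o(\lambda)\quad\text{in }L^4 .
\]
The denominator is of the smaller order $\lambda^2$, so it needs an exact identity. Applying \eqref{eq:stein} given $z$, we get
\[
\hat bD=\E\{s\psi(y)-t\psi'(y)\}=\E\{\psi(y)\chi(s)\}=\I+o(\lambda^2).
\]
Finally, $\hat b(\bar m-m)=O_p(\lambda/\sqrt n)=o_p(\lambda^2)$. This proves \eqref{eq:key}.

\emph{Case III.} By Lemma \ref{lem:inv}, \eqref{eq:sep} applies to $\hat\pi$. Thus $m\to0$, and $\bar m\to_p0$ by Markov's inequality. As $y=y_0+ta\xi+O(\sigma)$ in $L^4$, we get $Y=\text{const}+\{1+o(1)\}\xi+o(\sigma)$. Hence $D\sim\beta a$ and $\mathcal RY/D=\mathcal R\xi/(\beta a)+o(\sigma)$ in $L^4$. By \eqref{eq:sepchi}, $\chi(s)/\I$ has the same expansion, and $\sigma\asymp\I^{-1/2}$. This proves \eqref{eq:key}.

\emph{The regression.} Gaussian integration by parts gives $\E\{\hat\pi(y)z\}=mv$, so $\E(Yz)=0$. Therefore both $\varrho$ and $\chi(s)$ are orthogonal to $X=(1,s,z')'$. Up to an additive constant and the factor $D$, the response in Step 3 is
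\[
s+\frac{\chi(s)}\I+\varrho-\frac{\bar m-m}{D}(ts+v'z).
\]
Let $\mathbb P_2$ denote averaging over the second half. Then $\|\mathbb P_2XX'-I\|=O_p(\eps)$ and
\[
\E|\mathbb P_2X\varrho|^2\lesssim\eps^2\|\varrho\|_{L^4}^2=o(\eps^2/\I).
\]
In the same way, \eqref{eq:L4} gives $|\mathbb P_2X\chi(s)/\I|=O_p(\eps/\sqrt\I)=o_p(1)$. So the fitted coefficient of $s$ is $1+o_p(1)$. The fitted coefficient of $z$, and hence also the error vector of the slope, equals $\mathbb P_2z\chi(s)/\I+o_p(\eps/\sqrt\I)$.

The same holds with the halves exchanged. After the scaling in Step 4, both slopes have $s$-coefficient $1+o_p(1)$, up to a common sign. Thus
\[
\delta(u_n^*)=\frac1{n\I}\sum_{i=1}^n\chi(s_i)z_i+o_p(\eps/\sqrt\I).
\]
The sum equals $\{\sum\chi(s_i)^2\}^{1/2}\zeta_n$ with $\zeta_n$ standard normal, and $\sum\chi(s_i)^2/(n\I)\to_p1$ by \eqref{eq:L4}. This gives consistency and \eqref{eq:an1} with $C=C_*$. Lemma \ref{lem:sym} completes the proof.
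\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use a van Trees argument with the uniform prior, in the spirit of \citet{Wa}, on the whitened family that also appears in \citet{DDW} and \citet{Bui}. For a unit vector $\omega$, take $\mu_1=-\alpha_2a\omega$, $\mu_2=\alpha_1a\omega$ and $\Sigma=I_p-\beta a^2\omega\omega'$. This model has the given $\tau$, its discriminant is proportional to $\omega$, and $\mathrm{Cov}(x)=I_p$. For an estimator $u$ of unit length, $\ell=1-(u'\omega)^2$. The gradient of the log-likelihood on the sphere is $U:=\sum_i\chi(\omega'x_i)(I_p-\omega\omega')x_i$. With $d:=p-1$, it satisfies $\E|U|^2=nd\I$.

Draw $\omega$ uniformly. For a Lipschitz function $\phi$ on $[0,1]$, consider the tangent vector field $\phi(\ell)(u'\omega)\{u-(u'\omega)\omega\}$. Its squared length is at most $\phi(\ell)^2\ell$, and its divergence in $\omega$ is $-\phi(\ell)(d-p\ell)-2\phi'(\ell)\ell(1-\ell)$. Integrate its inner product with $U$ by parts on the sphere, for fixed data, and apply the Cauchy--Schwarz inequality. This gives
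\begin{equation}\label{eq:vt}
\E\{\phi(\ell)(d-p\ell)+2\phi'(\ell)\ell(1-\ell)\}\le[nd\I\,\E\{\phi(\ell)^2\ell\}]^{1/2}.
\end{equation}
For $\phi=1$ we get $d-p\E\ell\le(nd\I\,\E\ell)^{1/2}$. Hence $d^2-2dp\,\E\ell\le nd\I\,\E\ell$, which proves 1).

For 2), put $r_0:=d/(n\I)\to0$, $\phi(\ell):=\min\{1,(Kr_0/\ell)^{1/2}\}$ and $M_K:=\E\min(K,\ell/r_0)$. The right side of \eqref{eq:vt} equals $d\sqrt{M_K}$. We have $2\phi'(\ell)\ell=-\phi(\ell)\mathbf 1\{\ell>Kr_0\}$ and $\phi(\ell)\ell\le\sqrt{Kr_0}$. Since $d\ge1$, the left side is at least $d\,\mathrm P(\ell\le Kr_0)-p\sqrt{Kr_0}$. Therefore
\[
\sqrt{M_K}\ge1-M_K/K-2\sqrt{Kr_0},
\]
and the lower bound follows by letting first $n$ and then $K$ tend to infinity.

For $u_n^*$, Theorem \ref{th:eff} gives $\ell/r_0=|\zeta_n|^2/d+o_p(1)$, so $\limsup\E\min(K,\ell/r_0)\le1$. By affine equivariance, the law of $\ell(u_n^*)$ depends only on $(n,p,\alpha_1,\tau)$. So the bound holds for the supremum as well.
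\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jb}]
If $\tau\to0$, then \eqref{eq:Gamma} and Lemma \ref{lem:info} give
\[
\frac{C_\eta}{C_*}=\frac{\I\,\E q^2}{H^2}\sim\frac{(\gamma^2/2+\kappa^2/6)(18w_1^2\gamma^2+96w_2^2\kappa^2)}{(3w_1\gamma^2+4w_2\kappa^2)^2}.
\]
The right side is identically one if $w_1=4w_2$. Otherwise, choose $\beta\in(1/6,1/4)$ with $\gamma^2=\kappa^2$, which is possible for every $\tau$ by continuity. The right side is then a constant, and it exceeds one by the strict Cauchy--Schwarz inequality. The last claim follows from Theorem \ref{th:damped}.
\end{proof}

\end{document}
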